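# Unbiased inverse regression for elliptical predictors with any proportion of response-independent outliers and inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted inverse regression yields a subspace of the central space when the predictor is elliptical, correctly standardized and uncontaminated. We show that unbiased dimension reduction remains possible when an unknown proportion $\varepsilon<1$ of the predictor vectors is replaced, independently of the response, by draws from an arbitrary unknown distribution. The clean predictor has an elliptical density with unknown location, scatter and generator. The structural dimension satisfies $1\le d<p/2$, and no moments are required. The proposed kernel matrix spans the whole central space outside one explicit family with normal tails, in which identification can fail. Under a linear independence condition on the conditional response distributions, exact recovery extends to contamination by a bounded number of arbitrary product distributions for predictor and response. For fixed $p$ the estimation error is of order $\{(1-\varepsilon)\sqrt n\}^{-1}$, and this order cannot be improved in general.

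*AMS subject classifications:* 62H12, 62F35, 62G35

*Keywords:* Central space; Contamination; Ellipticity; Exhaustiveness; Weighted inverse regression

## 1. Introduction

A regression with many predictors is easier to explore once the predictors have been replaced by a few linear combinations. For a univariate response $Y$ and a predictor $\mathbf X\in\mathbb R^p$, sufficient dimension reduction [5] looks for $\mathbf B\in\mathbb R^{p\times d}$ such that

$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf B^{\mathrm T}\mathbf X. \tag{1}$$

The smallest column space of such a matrix is the central space $\mathcal S_{Y|\mathbf X}$. We assume that it exists and write $d$ for its dimension.

Sliced inverse regression [13] estimates directions in $\mathcal S_{Y|\mathbf X}$ from the means of $\mathbf X$ within slices of the response. Its usual justification is ellipticity. Throughout, $\mathbf X$ has density

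$$f(\mathbf x)=|\boldsymbol\Gamma|^{-1/2}g\{(\mathbf x-\boldsymbol\mu)^{\mathrm T}\boldsymbol\Gamma^{-1}(\mathbf x-\boldsymbol\mu)\}, \tag{2}$$

where the location $\boldsymbol\mu$, the positive definite scatter matrix $\boldsymbol\Gamma$ and the measurable generator $g$ are unknown.

Slice means are sensitive to extreme observations and need not exist. Remedies include contour projection [14,17], weighted canonical correlation [19] and elliptical sliced inverse regression [4]. Dong, Yu and Zhu [8] considered both outliers and inliers, the latter being erroneous values inside the bulk of the data. They proposed weighted inverse regression estimation. With $\mathbf Z=\boldsymbol\Gamma^{-1/2}(\mathbf X-\boldsymbol\mu)$, slices $J_1,\dots,J_H$ and a weight function $\kappa$, let

$$\boldsymbol\mu_{\kappa,h}=E\{\kappa(\|\mathbf Z\|)\mathbf Z\mid Y\in J_h\},\qquad \mathbf K_{\mathrm{WIRE}}=\sum_{h=1}^H \Pr(Y\in J_h)\,\boldsymbol\mu_{\kappa,h}\boldsymbol\mu_{\kappa,h}^{\mathrm T}.$$

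Their Theorem 1 states that $\mathrm{span}(\mathbf K_{\mathrm{WIRE}})\subseteq\mathcal S_{Y|\mathbf Z}$ whenever these moments exist. Kurnaz [10] recently allowed the weights in a single-index model to depend also on the index and the response.

The theorem of [8] concerns the clean distribution and the true standardization. Downweighting limits the bias caused by contamination but does not remove it, as Example 1 below shows. The inclusion may also be strict. Methods that recover the whole central space under various conditions [11,12,21] likewise address clean data. Index models under adversarial corruption are studied in [6,7]. When the contaminating distribution is unrestricted, however, exact recovery at a fixed contamination level is impossible in general [3].

In this paper we give a broad contamination model under which the bias can be removed entirely. Let $P$ be the distribution of $(\mathbf X,Y)$ and $P_Y$ that of $Y$. The observed pair $(\mathbf X^*,Y^*)$ has distribution

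$$(1-\varepsilon)P+\varepsilon\Big(\pi_0\,Q_0\otimes P_Y+\sum_{j=1}^k\pi_j\,Q_j\otimes R_j\Big),\qquad 0\le\varepsilon<1. \tag{3}$$

The proportion $\varepsilon$, the probability weights $\pi_j$, and the distributions $Q_j$ on $\mathbb R^p$ and $R_j$ on $\mathbb R$ are arbitrary and unknown. Only the bound $k$ is given. When $k=0$, the response is recorded correctly, while with probability $\varepsilon$ the predictor is replaced by an unrelated vector. When $k\ge1$, there are up to $k$ further sources of bad records, each with its own predictor and response distributions. Every point-mass contamination is covered by $k=1$.

For $1\le d<p/2$, we construct a kernel matrix from the distribution (3), without standardizing the predictor. It has three properties.

(i) For $k=0$, it does not depend on the contamination, and its column space lies in $\mathcal S_{Y|\mathbf X}$. The two spaces are equal unless the predictor has exactly normal tails and the regression has a special product form (Theorem 1).

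(ii) For every $k$, the two spaces are equal under a linear independence condition. The condition holds for additive-error regressions whose regression function has a continuous distribution (Theorem 2).

(iii) For fixed $p$, its column space can be estimated with error of order $\{(1-\varepsilon)\sqrt n\}^{-1}$, uniformly over the contamination. This order is optimal already in a normal single-index model (Theorems 3 and 4).

Several ingredients come from earlier work. That contamination can merely rescale a difference of class distributions is familiar from learning with noisy labels [16]. Cumulative slicing is due to [20]. Symmetry breaking underlies the analysis of spherical multi-index models in [11], and infinitesimal symmetries are estimated as a null space in Lie PCA [2]. The same dependence on the proportion of clean observations occurs in linear regression with oblivious outliers in the response [9]. To our knowledge, exact recovery of the central space under (3) has not been obtained before.

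We write $F$ for the distribution function of $Y$. We write $F_{\mathbf x}$ for a version of its conditional distribution function that depends on $\mathbf x$ only through $\mathbf B^{\mathrm T}\mathbf x$, where $\mathbf B$ is a basis of the central space.

## 2. Contrast inverse regression estimation

Suppose first that $k=0$ and that $\boldsymbol\mu$ and $\boldsymbol\Gamma$ are known. Put $\mathbf Z^*=\boldsymbol\Gamma^{-1/2}(\mathbf X^*-\boldsymbol\mu)$. If the moments exist, then

$$E\{\kappa(\|\mathbf Z^*\|)\mathbf Z^*\mid Y^*\in J_h\}-E\{\kappa(\|\mathbf Z^*\|)\mathbf Z^*\}=(1-\varepsilon)\boldsymbol\mu_{\kappa,h}.$$

The contamination cancels in these contrasts, so Theorem 1 of [8] carries over after centering. The difficulty is the standardization, which the distribution of $\mathbf X^*$ does not determine.

**Example 1.** Let $\mathbf X\sim N(\mathbf 0,\boldsymbol\Gamma)$ with $\boldsymbol\Gamma\le\mathbf I_p$ and $|\boldsymbol\Gamma|^{1/2}\ge1-\varepsilon$, where $\varepsilon>0$. Let $Y$ be $\boldsymbol\beta^{\mathrm T}\mathbf X$ plus independent noise. Since $(1-\varepsilon)f$ is bounded by the standard normal density, there is a symmetric $Q_0$ for which $\mathbf X^*$ is exactly $N(\mathbf 0,\mathbf I_p)$. Nothing in the observed predictors then suggests contamination, and they appear to be standardized already. For $\kappa(r)=e^{-br^2/2}$ with $b\ge0$, every weighted slice mean is a multiple of $(\boldsymbol\Gamma^{-1}+b\mathbf I_p)^{-1}\boldsymbol\beta$. This is the wrong direction unless $\boldsymbol\beta$ is an eigenvector of $\boldsymbol\Gamma$.

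We therefore take the geometry from the contrasts themselves. They are invariant under the Mahalanobis rotations about $\boldsymbol\mu$ that leave $\mathbf B^{\mathrm T}\mathbf X$ unchanged, and these rotations can be found from weighted inverse moments.

Fix $\kappa(r)=e^{-r^2/2}$. Identify $\xi=(\mathbf M,\mathbf v)\in\mathbb R^{p\times p}\times\mathbb R^p$, with its Euclidean norm, with the vector field $\xi(\mathbf x)=\mathbf M\mathbf x+\mathbf v$. For a center $\mathbf c\in\mathbb R^p$ define

$$\psi_\xi(\mathbf x,\mathbf c)=\kappa(\|\mathbf x-\mathbf c\|)(\mathbf x-\mathbf c)^{\mathrm T}\xi(\mathbf x),\qquad T_\xi(y,\mathbf c)=\mathrm{cov}\{I(Y^*\le y),\psi_\xi(\mathbf X^*,\mathbf c)\}. \tag{4}$$

Because $|\psi_\xi(\mathbf x,\mathbf c)|\le C\|\xi\|(1+\|\mathbf c\|)$, these moments always exist. For $\mathbf M=\mathbf 0$ they are centered moments of the type used in [8], evaluated at every center.

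Regard $T_\xi$ as an element of $L^2$ of the standard normal distribution on $\mathbb R\times\mathbb R^p$. Such an element has *rank at most $k$* if it is a sum of $k$ products $a_j(y)b_j(\mathbf c)$. Let $\sigma(\xi)$ be the $L^2$ distance from $T_\xi$ to the elements of rank at most $k$, and put

$$\mathcal G=\{\xi:\sigma(\xi)=0\}.$$

For $k=0$, this is the null space of the linear map $\xi\mapsto T_\xi$.

When $\mathcal G$ is a linear space, take a basis $(\mathbf M_1,\mathbf v_1),\dots,(\mathbf M_\ell,\mathbf v_\ell)$. Let $(\omega^{ij})$ be the inverse of the matrix with entries $-\tfrac12\mathrm{tr}(\mathbf M_i\mathbf M_j)$. Define

$$\mathbf C=-\sum_{i,j=1}^{\ell}\omega^{ij}\mathbf M_i\mathbf M_j,\qquad \mathbf K_{\mathrm{CIRE}}=\lambda_{\max}(\mathbf C)\,\mathbf I_p-\mathbf C^{\mathrm T}. \tag{5}$$

The matrix $\mathbf C$ is the classical Casimir operator and does not depend on the basis. We call $\mathbf K_{\mathrm{CIRE}}$ *well defined* if $\mathcal G$ is a linear space, the inverse exists, and $\mathbf C$ has real eigenvalues.

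**Theorem 1.** *Suppose that $\mathbf X$ has density (2), that $1\le d<p/2$, and that (3) holds with $k=0$. Then $\mathbf K_{\mathrm{CIRE}}$ is well defined, does not depend on $\varepsilon$ or $Q_0$, and satisfies*

$$\mathrm{span}(\mathbf K_{\mathrm{CIRE}})\subseteq\mathcal S_{Y|\mathbf X}.$$

*Equality holds unless both of the following are true.*

*(E1) There are $C,\lambda>0$ such that $g(t)=Ce^{-\lambda t}$ for almost all sufficiently large $t$.*

*(E2) There are a matrix $\mathbf B_0\in\mathbb R^{p\times(d-1)}$, a polynomial $q_0$ of degree at most two, and functions $h_y$ such that, for every $y$,*

$$F_{\mathbf X}(y)-F(y)=e^{q_0(\mathbf X)}h_y(\mathbf B_0^{\mathrm T}\mathbf X)\quad\text{almost surely}.$$

*In particular, equality always holds when $d=1$.*

Condition (E1) fails for multivariate $t$ and Cauchy predictors and for every elliptical density with bounded support. For these predictors, Theorem 1 recovers the central space of every regression with $1\le d<p/2$. This includes symmetric links, for which $\mathbf K_{\mathrm{WIRE}}$ vanishes, and binary responses, for which it has rank at most one.

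No method can do without some exception of this kind.

**Example 2.** Let $p\ge5$, let $\mathbf X$ have the standard normal density $\phi$, and let

$$\Pr(Y=y\mid\mathbf X)=\tfrac12\{1+y\,\mathrm{sign}(X_1)e^{-X_2^2/2}\},\qquad y=\pm1.$$

Here $d=2$. Without any contamination, the joint density is

$$\phi(\mathbf x)e^{-x_2^2/2}I\{y=\mathrm{sign}(x_1)\}+\tfrac12\phi(\mathbf x)(1-e^{-x_2^2/2}).$$

This is also model (3) with $k=0$ and $1-\varepsilon=2^{-1/2}$, for a normal predictor and the single-index response $\mathrm{sign}(X_1)$. Two different central spaces thus produce the same observed distribution.

## 3. Contamination of both predictor and response

When $k\ge1$, the contamination no longer cancels in (4), but it contributes a term of rank at most $k$. This term can be separated from the signal if the regression is rich enough. We use two conditions.

(L1) Any $4k+4$ or fewer distinct members of $\{F_{\mathbf x}:\mathbf x\in\mathbb R^p\}$ are linearly independent.

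(L2) For each fixed distribution function $F^\circ$, $\Pr(F_{\mathbf X}=F^\circ)=0$.

Condition (L1) is a finite form of the criterion of Yakowitz and Spragins [18] for identifiability of mixtures.

Both conditions hold for every $k$ if $Y=m(\mathbf B^{\mathrm T}\mathbf X)+e$, where $e$ is independent of $\mathbf X$ and $m(\mathbf B^{\mathrm T}\mathbf X)$ has no atoms. The distribution of $e$ is arbitrary. Indeed, a linear relation among its translates by distinct $m_j$ gives $\sum_ja_je^{itm_j}=0$ near $t=0$, so all $a_j$ vanish. Both conditions also hold for Poisson regression with an atomless conditional mean.

**Theorem 2.** *Suppose that $\mathbf X$ has density (2), that $1\le d<p/2$, and that (3), (L1) and (L2) hold for some $k\ge0$. Then $\mathbf K_{\mathrm{CIRE}}$ is well defined, depends only on $P$, and satisfies*

$$\mathrm{span}(\mathbf K_{\mathrm{CIRE}})=\mathcal S_{Y|\mathbf X}.$$

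Theorem 2 has no exception for normal predictors. Some richness condition is needed. If the response takes only $k$ values, every joint distribution is a mixture of $k$ product distributions, and at $\varepsilon=1/2$ two different regressions can exchange roles in (3).

## 4. Sample-level estimation

Let $(\mathbf X_i^*,Y_i^*)$, $i=1,\dots,n$, be independent observations from (3), and put $N=p^2+p$.

1. Replace the covariance in (4) by the sample covariance with divisor $n$. This gives $\hat T_\xi$ and $\hat\sigma(\xi)$.

2. For $j=1,\dots,N$, compute
$$\hat s_j=\min_{\dim\mathcal E=j}\ \max_{\xi\in\mathcal E,\ \|\xi\|=1}\sqrt n\,\hat\sigma(\xi).$$
Let $\hat\ell$ be the largest $j$ with $\hat s_j\le\hat s_N^{1/2}$. Let $\hat{\mathcal G}$ be a minimizing subspace for $j=\hat\ell$.

3. Compute $\hat{\mathbf C}$ from $\hat{\mathcal G}$ by (5). Let $\hat{\mathcal S}$ be the real invariant subspace of $\hat{\mathbf C}^{\mathrm T}$ belonging to the eigenvalues with real part less than $p/2-1$.

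If a step is undefined, set $\hat{\mathcal S}=\{\mathbf 0\}$. The procedure uses neither $d$ nor $\varepsilon$. For $k=0$, Step 2 is the eigendecomposition of the $N\times N$ matrix of the quadratic form $\|\hat T_\xi\|^2$.

Let $\hat{\mathbf P}$ and $\mathbf P$ be the orthogonal projections onto $\hat{\mathcal S}$ and $\mathrm{span}(\mathbf K_{\mathrm{CIRE}})$. We measure their difference in operator norm.

**Theorem 3.** *Suppose that the assumptions of Theorem 1 or Theorem 2 hold, and let $a_n=(1-\varepsilon)\sqrt n$. There are constants $c,C>0$, depending only on $P$ and $k$, with the following property. For every $n$, every distribution (3) and every $1\le t\le c\sqrt{a_n}$, with probability at least $1-e^{-t^2}$,*

$$\mathrm{rank}(\hat{\mathbf P})=\mathrm{rank}(\mathbf P)\qquad\text{and}\qquad\|\hat{\mathbf P}-\mathbf P\|\le Ct/a_n.$$

*If $k=0$ and the distribution (3) is fixed, then $\hat{\mathbf P}$ is asymptotically linear with a bounded influence function. Hence $\sqrt n(\hat{\mathbf P}-\mathbf P)$ has a centered normal limit.*

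In the first assertion the contamination may change with $n$, and $\varepsilon$ may tend to one. The estimator is consistent as soon as the expected number of clean observations is of larger order than $\sqrt n$. The next result shows that this requirement is sharp.

**Theorem 4.** *Let $p\ge3$, $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ and $Y=\sin(\boldsymbol\beta^{\mathrm T}\mathbf X)+e$, where $\|\boldsymbol\beta\|=1$ and $e\sim N(0,1)$ is independent of $\mathbf X$. Take $\pi_0=1$ and $Q_0=N(\mathbf 0,\mathbf I_p)$ in (3). There is an absolute constant $c>0$ such that, for all $n$ and $\varepsilon$, every estimator $\tilde{\mathbf P}$ satisfies*

$$\sup_{\boldsymbol\beta}\Pr\big\{\|\tilde{\mathbf P}-\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\|\ge c\min(1,a_n^{-1})\big\}\ge\tfrac14.$$

These models satisfy the assumptions of Theorem 1, and those of Theorem 2 for every $k$. The constants in Theorem 3 are unchanged by rotations of $\mathbf X$, so they are the same for all $\boldsymbol\beta$. The upper and lower rates therefore match on this family.

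## 5. Discussion

The results concern fixed $p$, and we have not tracked the dependence of the constants on $p$. For $k\ge1$, Step 2 is a nonconvex problem, for which we claim no efficient algorithm.

The condition $d<p/2$ distinguishes rotations of the irrelevant predictors from rotational symmetries of the link. If it is weakened to $d\le p-2$ in Theorem 1 or 2, the proofs below still show that the null space of $\mathbf C^{\mathrm T}$ lies in $\mathcal S_{Y|\mathbf X}$. We do not claim equality in that range.

Within each contaminating component of (3), predictor and response are independent. Errors that preserve a relation between them, such as a change of units, are generally outside the model. A small proportion of such errors does limited harm. If the sampling distribution is within total variation distance $\tau$ of (3), then $T_\xi$ changes by at most $C\tau\|\xi\|$. The first assertion of Theorem 3 then holds, with the same proof, after $\sqrt n$ is replaced by $(n^{-1/2}+\tau)^{-1}$ in Step 2 and in $a_n$.

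## Appendix. Proofs

In Lemmas 1–4 we assume (2) and $1\le d\le p-2$. Define the clean contrasts and their moments by

$$\Delta_y(\mathbf x)=\{F_{\mathbf x}(y)-F(y)\}f(\mathbf x),\qquad T^0_\xi(y,\mathbf c)=\int\psi_\xi(\mathbf x,\mathbf c)\Delta_y(\mathbf x)\,d\mathbf x.$$

Since $d\ge1$, $\Delta_y$ is nonzero in $L^1$ for some rational $y$. Write $R_j(y)$ for the distribution function of $R_j$. Direct computation from (3) gives

$$T_\xi(y,\mathbf c)=(1-\varepsilon)T^0_\xi(y,\mathbf c)+\varepsilon\sum_{j=1}^k\pi_j\{R_j(y)-F(y)\}\Big\{\int\psi_\xi(\cdot,\mathbf c)\,dQ_j-E\psi_\xi(\mathbf X^*,\mathbf c)\Big\}. \tag{A.1}$$

The sum has rank at most $k$.

Let $\mathcal G_0=\{\xi:T^0_\xi=0\}$. Let $G$ be the group of invertible affine maps that preserve every signed measure $\Delta_y(\mathbf x)\,d\mathbf x$.

**Lemma 1.** *A finite signed measure $\nu$ is invariant under the flow of $\xi$ if and only if $\int\psi_\xi(\cdot,\mathbf c)\,d\nu=0$ for all $\mathbf c$. Moreover, $G$ is compact and its Lie algebra is $\mathcal G_0$.*

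**Proof.** Let $w(\mathbf x)=e^{-\|\mathbf x\|^2/2}$, so that $\psi_\xi(\mathbf x,\mathbf c)=-\xi(\mathbf x)^{\mathrm T}\nabla w(\mathbf x-\mathbf c)$. Let $\Phi_\theta$ be the flow of $\xi$.

If the integrals vanish, the tempered distribution $\mathrm{div}(\xi\nu)$ has zero convolution with $w$. The Fourier transform of $w$ has no zeros, so $\mathrm{div}(\xi\nu)=0$. For smooth compactly supported $h$,

$$\frac{d}{d\theta}\int h\circ\Phi_\theta\,d\nu=\int\xi^{\mathrm T}\nabla(h\circ\Phi_\theta)\,d\nu=0.$$

Thus $\nu$ is invariant. For the converse, differentiate $\int w(\Phi_\theta\mathbf x-\mathbf c)\,d\nu$ at $\theta=0$. This is permitted because $\psi_\xi(\cdot,\mathbf c)$ is bounded.

Compactness follows from the usual convergence of types argument [1]. Choose $\Delta_y\ne0$, and let $\mathbf U$ have density proportional to $|\Delta_y|$. Every element of $G$ preserves the distribution of $\mathbf U$. Suppose that $\Phi_n\in G$ have coefficient norms $\|\Phi_n\|\to\infty$. Along a subsequence, $\Phi_n/\|\Phi_n\|$ converges to a nonzero affine map $\Psi$. Tightness of $\Phi_n(\mathbf U)$ gives $\Psi(\mathbf U)=\mathbf 0$ almost surely, which is impossible because $\mathbf U$ has a density.

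So $G$ is bounded. A limit of elements of $G$ is invertible, because their inverses are bounded too. It preserves the contrasts by dominated convergence. Hence $G$ is compact.

Finally, $T^0_\xi$ is continuous in $\mathbf c$ and right-continuous in $y$, so it vanishes in $L^2$ only if it vanishes everywhere. By the first assertion, $\mathcal G_0$ consists of the fields whose flows lie in $G$. $\square$

For the next two lemmas, write $\mathbf x=\boldsymbol\mu+\mathbf L\mathbf z$ with $\mathbf L\mathbf L^{\mathrm T}=\boldsymbol\Gamma$. Put $\mathcal S=\mathbf L^{\mathrm T}\mathcal S_{Y|\mathbf X}$ and $\mathcal V=\mathcal S^\perp$, and decompose $\mathbf z=\mathbf z_1+\mathbf z_2$ accordingly. Then

$$\mathcal S_{Y|\mathbf X}=(\mathbf L\mathcal V)^\perp. \tag{A.2}$$

In these coordinates the contrasts have densities $\gamma_y(\mathbf z_1)g(\|\mathbf z\|^2)$, where $\gamma_y(\mathbf z_1)=F_{\mathbf x}(y)-F(y)$. Hence $G$ contains the orthogonal group $O(\mathcal V)$, acting as the identity on $\mathcal S$.

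By averaging over $G$, we obtain a common fixed point $\mathbf z_0$ and an inner product $\langle\cdot,\cdot\rangle_G$ preserved by the linear parts of $G$. Invariance under $O(\mathcal V)$ has three consequences: $\mathbf z_0\in\mathcal S$; the spaces $\mathcal S$ and $\mathcal V$ are $G$-orthogonal; and, after scaling, $\langle\cdot,\cdot\rangle_G$ is Euclidean on $\mathcal V$.

Every field in $\mathcal G_0$ has the form $\mathbf M(\mathbf z-\mathbf z_0)$ with $\mathbf M$ skew for $\langle\cdot,\cdot\rangle_G$. So $\mathcal G_0$ is linearly isomorphic to the matrix Lie algebra $\mathfrak h$ of its linear parts. The form $-\tfrac12\mathrm{tr}(\mathbf M\mathbf M')$ is positive definite on $\mathfrak h$.

For a subspace $\mathcal W$, let $\mathfrak{so}(\mathcal W)$ denote the $G$-skew maps that vanish on the $G$-orthogonal complement of $\mathcal W$.

**Lemma 2.** *There is a subspace $\mathcal U\subseteq\mathcal S$ such that $\mathcal W=\mathcal U\oplus\mathcal V$ satisfies $\mathfrak{so}(\mathcal W)\subseteq\mathfrak h$. The matrix $\mathbf C$ formed from $\mathfrak h$ by (5) is $G$-self-adjoint and equals $(\dim\mathcal W-1)\mathbf I$ on $\mathcal W$. Its eigenvalues on the $G$-orthogonal complement of $\mathcal W$ lie in $[0,d-1]$.*

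**Proof.** Write $(\mathbf u\wedge\mathbf v)\mathbf z=\mathbf u\langle\mathbf v,\mathbf z\rangle_G-\mathbf v\langle\mathbf u,\mathbf z\rangle_G$, and define

$$\mathcal U=\{\mathbf u\in\mathcal S:\ \mathbf u\wedge\mathbf v\in\mathfrak h\text{ for all }\mathbf v\in\mathcal V\}.$$

For $\mathbf u,\mathbf u'\in\mathcal U$ and a unit vector $\mathbf v\in\mathcal V$, the commutator of $\mathbf u\wedge\mathbf v$ and $\mathbf u'\wedge\mathbf v$ is $-\mathbf u\wedge\mathbf u'$. Since also $\mathfrak{so}(\mathcal V)\subseteq\mathfrak h$, we obtain $\mathfrak{so}(\mathcal W)\subseteq\mathfrak h$.

The algebra $\mathfrak h$ is invariant under conjugation by $O(\mathcal V)$. Let $\mathbf M\in\mathfrak h$, viewed as a block matrix on $\mathcal S\oplus\mathcal V$. Conjugation by $\mathbf I_{\mathcal S}\oplus(-\mathbf I_{\mathcal V})$ shows that its diagonal and off-diagonal parts both lie in $\mathfrak h$.

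Write the off-diagonal part as $\sum_j\mathbf u_j\wedge\mathbf v_j$, where the $\mathbf v_j$ form an orthonormal basis of $\mathcal V$ and $\mathbf u_j\in\mathcal S$. Conjugation by the reflection $\mathbf v_j\mapsto-\mathbf v_j$ isolates the $j$th term. Conjugating that term by $O(\mathcal V)$ gives $\mathbf u_j\in\mathcal U$. So the off-diagonal part lies in $\mathfrak{so}(\mathcal W)$.

The $\mathcal V$-block of $\mathbf M$ lies in $\mathfrak{so}(\mathcal V)$, so its $\mathcal S$-block $\mathbf M_{\mathcal S}$ lies in $\mathfrak h$. The identity $[\mathbf M_{\mathcal S},\mathbf u\wedge\mathbf v]=(\mathbf M_{\mathcal S}\mathbf u)\wedge\mathbf v$ shows that $\mathbf M_{\mathcal S}$ preserves $\mathcal U$. Being skew, it also preserves the $G$-orthogonal complement $\mathcal S_1$ of $\mathcal U$ in $\mathcal S$. Consequently

$$\mathfrak h=\mathfrak{so}(\mathcal W)\oplus\mathfrak k,\qquad\mathfrak k\subseteq\mathfrak{so}(\mathcal S_1),$$

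and the summands are orthogonal for the trace form.

In a basis orthonormal for that form, $\mathbf C=-\sum_j\mathbf M_j^2$, and each term $-\mathbf M_j^2$ is $G$-positive semidefinite. If the $\mathbf e_i$ are a $G$-orthonormal basis of $\mathcal W$, the maps $\mathbf e_i\wedge\mathbf e_j$, $i<j$, are an orthonormal basis of $\mathfrak{so}(\mathcal W)$. The map $-(\mathbf e_i\wedge\mathbf e_j)^2$ is the projection onto $\mathrm{span}(\mathbf e_i,\mathbf e_j)$. These projections sum to $(\dim\mathcal W-1)\mathbf I$ on $\mathcal W$.

If $\mathcal S_1\neq\{\mathbf 0\}$, extend an orthonormal basis of $\mathfrak k$ to one of $\mathfrak{so}(\mathcal S_1)$. The same calculation bounds $\mathbf C$ on $\mathcal S_1$ by $\dim\mathcal S_1-1\le d-1$. $\square$

**Lemma 3.** *If $\mathcal U\ne\{\mathbf 0\}$, then (E1) and (E2) hold, and some three distinct members of $\{F_{\mathbf x}\}$ are linearly dependent.*

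**Proof.** Take $\mathbf u\in\mathcal U$ with $\langle\mathbf u,\mathbf u\rangle_G=1$. Write $\mathbf z_1=\mathbf z'+\eta\mathbf u$, where $\mathbf z'$ ranges over the affine hyperplane

$$\mathcal A=\{\mathbf z'\in\mathcal S:\langle\mathbf z'-\mathbf z_0,\mathbf u\rangle_G=0\}.$$

When $d=1$, $\mathcal A$ is a single point.

By Lemma 2, the contrasts are invariant under all rotations of $(\eta,\mathbf z_2)$ with $\mathbf z'$ fixed. Averaging over these rotations shows that each contrast density equals almost everywhere a function $H_y(\mathbf z',t)$ of $\mathbf z'$ and $t=\eta^2+\|\mathbf z_2\|^2$. Put

$$q(\mathbf z',\eta)=\|\mathbf z'\|^2+2\eta\,\mathbf u^{\mathrm T}\mathbf z'+(\|\mathbf u\|^2-1)\eta^2,$$

with Euclidean norms. Then $\|\mathbf z\|^2=t+q(\mathbf z',\eta)$. For all rational $y$ and almost all $(\mathbf z',\eta,t)$ with $t>\eta^2$,

$$\gamma_y(\mathbf z'+\eta\mathbf u)\,g\{t+q(\mathbf z',\eta)\}=H_y(\mathbf z',t). \tag{A.3}$$

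Let $t_+\in(0,\infty]$ be the essential supremum of the set $\{t:g(t)>0\}$.

*Step 1: $q$ depends on $\eta$.* Otherwise $\|\mathbf u\|=1$, $\mathcal A=\mathcal S\cap\mathbf u^\perp$ and $q=\|\mathbf z'\|^2$. Fix $\mathbf z'$ outside a null set, with $\|\mathbf z'\|^2<t_+$. For almost every $t>0$ with $g(t+\|\mathbf z'\|^2)>0$, (A.3) shows that $\gamma_y(\mathbf z'+\eta\mathbf u)$ is almost everywhere constant on $\{\eta:\eta^2<t\}$.

Let $t$ increase to $t_+-\|\mathbf z'\|^2$ through such values. It follows that $\gamma_y$ depends only on $\mathbf z'$ almost everywhere on $\{\|\mathbf z_1\|^2<t_+\}$, a set of probability one. Then (1) holds with $d-1$ linear combinations, a contradiction. Hence $q(\mathbf z',\cdot)$ is a nonconstant polynomial for almost every $\mathbf z'$.

*Step 2: the generator.* Choose a rational $y$ and a point $\mathbf z'$ such that $q(\mathbf z',\cdot)$ is nonconstant, (A.3) holds for almost all $(\eta,t)$, and its two sides are not almost everywhere zero. Suppress $y$ and $\mathbf z'$. There is a compact set $E$ of positive measure such that, for each $\eta\in E$, (A.3) holds for almost all $t>\eta^2$ and its sides are nonzero on a set of such $t$ of positive measure.

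For $\eta\in E$ we have $\gamma(\eta)\ne0$, and the essential supremum of $\{t:H(t)\ne0\}$ equals $t_+-q(\eta)$. Since $q$ is not constant on $E$, it follows that $t_+=\infty$.

Comparing (A.3) at two points $\eta,\eta'\in E$ gives

$$g(t+h)=b_h\,g(t)\quad\text{for almost all }t>t_1,\qquad h=q(\eta)-q(\eta').$$

Here $b_h$ is a constant, and $t_1>0$ does not depend on $\eta$ or $\eta'$. The set $q(E)$ has positive measure. By Steinhaus' theorem, its difference set contains a neighborhood of zero, so the last identity holds for every small $h>0$.

The function $\bar g(t)=\int_t^\infty g(s)\,ds$ is finite for $t>0$, because $\int g(s)s^{p/2-1}ds<\infty$. It is continuous, and it is positive because $t_+=\infty$. For every small $h>0$, the difference $\log\bar g(t+h)-\log\bar g(t)$ is constant on $(t_1,\infty)$. Thus $\log\bar g$ is affine there, which gives (E1).

*Step 3: the regression.* Insert (E1) into (A.3) and take $t$ large. For almost every $\mathbf z'$, the product $\gamma_y(\mathbf z'+\eta\mathbf u)e^{-\lambda q(\mathbf z',\eta)}$ is then almost everywhere constant in $\eta$. Therefore

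$$\gamma_y(\mathbf z'+\eta\mathbf u)=e^{\lambda q(\mathbf z',\eta)}h_y(\mathbf z') \tag{A.4}$$

for almost all $(\mathbf z',\eta)$. This holds simultaneously for all rational $y$, and then for all $y$ by right-continuity. Since $\mathbf z'$ is an affine function of $\mathbf x$ of rank $d-1$, we have (E2).

Finally, choose $\mathbf z'$ such that (A.4) holds for almost all $\eta$, the function $y\mapsto h_y(\mathbf z')$ is nonzero, and $q(\mathbf z',\cdot)$ is nonconstant. Three such values of $\eta$ with distinct $q(\mathbf z',\eta)$ give three distinct conditional distribution functions. All three lie in the span of $F$ and $y\mapsto h_y(\mathbf z')$. $\square$

**Lemma 4.** *Under (L1) and (L2), if $T^0_\xi$ has rank at most $2k$, then $\xi\in\mathcal G_0$.*

**Proof.** For almost all $y$, the functions $T^0_\xi(y,\cdot)$ lie in a fixed space of dimension at most $2k$. By right-continuity this holds for all $y$. Hence there are $y_1,\dots,y_r$, with $r\le2k$, and coefficients $b_j(y)$ such that

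$$T^0_\xi(y,\cdot)=\sum_{j=1}^r b_j(y)T^0_\xi(y_j,\cdot).$$

By Lemma 1, the measure with density $\Delta_y-\sum_jb_j(y)\Delta_{y_j}$ is invariant under the flow of $\xi$.

Fix a map $\Phi$ in this flow, with Jacobian determinant $J>0$. Put $D_y(\mathbf x)=J\Delta_y(\Phi\mathbf x)-\Delta_y(\mathbf x)$. For almost every $\mathbf x$ and all rational $y$, we have $D_y(\mathbf x)=\sum_jb_j(y)D_{y_j}(\mathbf x)$. Define

$$A_{\mathbf x}(y)=Jf(\Phi\mathbf x)F_{\Phi\mathbf x}(y)-f(\mathbf x)F_{\mathbf x}(y)=D_y(\mathbf x)+\{Jf(\Phi\mathbf x)-f(\mathbf x)\}F(y).$$

On the rationals, $A_{\mathbf x}$ lies in the span of $b_1,\dots,b_r,F$. By right-continuity, the functions $A_{\mathbf x}$, for $\mathbf x$ outside a null set, span a space of dimension at most $2k+1$.

Suppose that $A_{\mathbf x}\ne0$ on a set of positive finite Lebesgue measure. Draw $\mathbf x_1,\dots,\mathbf x_{2k+2}$ independently and uniformly from this set. By (L2), for each $F^\circ$ the set $\{\mathbf x:f(\mathbf x)>0,\ F_{\mathbf x}=F^\circ\}$ is Lebesgue null, and so is its preimage under $\Phi$. Almost surely, therefore, no conditional distribution function appears with a nonzero coefficient in two different $A_{\mathbf x_i}$.

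Together the $A_{\mathbf x_i}$ involve at most $4k+4$ conditional distribution functions, and each $A_{\mathbf x_i}$ is nonzero. By (L1) they are linearly independent. This contradicts the dimension bound.

Thus $A_{\mathbf x}=0$ almost everywhere. Letting $y\to\infty$ gives $Jf(\Phi\mathbf x)=f(\mathbf x)$, and hence $D_y=0$ for all $y$. The whole flow lies in $G$, so $\xi\in\mathcal G_0$. $\square$

**Proof of Theorems 1 and 2.** Let $\delta(\xi)$ be the $L^2$ distance from $T^0_\xi$ to the closed set of elements of rank at most $2k$. By (A.1),

$$(1-\varepsilon)\delta(\xi)\le\sigma(\xi)\le(1-\varepsilon)\|T^0_\xi\|.$$

The function $\delta$ is continuous and homogeneous, and depends only on the projection of $\xi$ onto $\mathcal G_0^\perp$. It is positive outside $\mathcal G_0$, by definition when $k=0$ and by Lemma 4 under (L1) and (L2). Compactness of the unit sphere of $\mathcal G_0^\perp$ gives constants $c_0,C_0>0$, depending only on $P$ and $k$, such that

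$$c_0(1-\varepsilon)\,\mathrm{dist}(\xi,\mathcal G_0)\le\sigma(\xi)\le C_0(1-\varepsilon)\,\mathrm{dist}(\xi,\mathcal G_0). \tag{A.5}$$

In particular $\mathcal G=\mathcal G_0$, which depends only on $P$.

Returning from $\mathbf z$ to $\mathbf x$ conjugates every linear part by $\mathbf L$. This preserves the trace form and conjugates $\mathbf C$ by $\mathbf L$. By Lemma 2, $\mathbf K_{\mathrm{CIRE}}$ is well defined. Since $d<p/2$,

$$d-1<p/2-1<p-d-1\le\dim\mathcal W-1. \tag{A.6}$$

So the eigenspace of $\mathbf C$ for its largest eigenvalue is $\mathbf L\mathcal W$. With (A.2),

$$\mathrm{span}(\mathbf K_{\mathrm{CIRE}})=(\mathbf L\mathcal W)^\perp\subseteq(\mathbf L\mathcal V)^\perp=\mathcal S_{Y|\mathbf X}.$$

The inclusion is strict only if $\mathcal U\ne\{\mathbf 0\}$. By Lemma 3, this requires (E1) and (E2), and it is incompatible with (L1).

When $d=1$, the $h_y$ in (E2) are constants. Taking expectations shows that they vanish, so $Y$ would be independent of $\mathbf X$. Thus (E2) cannot hold when $d=1$. $\square$

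**Proof of Theorem 3.** Let $e_n=\sup_{\|\xi\|=1}\|\hat T_\xi-T_\xi\|$. Apply the bound on $\psi_\xi$ to an orthonormal basis of the $N$-dimensional space of fields. This gives $Ee_n\le Cn^{-1/2}$, and shows that changing one observation changes $e_n$ by at most $C/n$, where $C$ depends only on $p$. The bounded differences inequality [15] yields a constant $C_1=C_1(p)$ such that

$$\Pr(\sqrt n\,e_n\le C_1t)\ge1-e^{-t^2},\qquad t\ge1.$$

We work on this event.

Distance to a set is 1-Lipschitz, so $|\hat\sigma(\xi)-\sigma(\xi)|\le e_n$ for unit $\xi$. Let $\ell=\dim\mathcal G_0$. Then $1\le\ell<N$, because $\mathcal G_0$ contains rotations but no nonzero constant field. Every subspace of dimension $\ell+1$ contains a unit vector orthogonal to $\mathcal G_0$. Hence (A.5) gives

$$\hat s_\ell\le C_1t,\qquad c_0a_n-C_1t\le\hat s_{\ell+1}\le\hat s_N\le C_0a_n+C_1t.$$

The condition $1\le t\le c\sqrt{a_n}$ implies $a_n\ge c^{-2}$ and $t\le c^2a_n$. For sufficiently small $c$,

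$$\hat s_\ell\le(c_0a_n/2)^{1/2}\le\hat s_N^{1/2}\le(2C_0a_n)^{1/2}<c_0a_n/2\le\hat s_{\ell+1}.$$

Since $\hat s_j$ is nondecreasing in $j$, it follows that $\hat\ell=\ell$.

Each unit $\xi\in\hat{\mathcal G}$ satisfies $\sqrt n\,\sigma(\xi)\le2C_1t$. By (A.5),

$$\mathrm{dist}(\xi,\mathcal G_0)\le\frac{2C_1t}{c_0a_n}.$$

The spaces $\hat{\mathcal G}$ and $\mathcal G_0$ have equal dimensions, so the same bound holds for the difference of their orthogonal projections.

The trace form is positive definite on $\mathcal G_0$. Thus $\mathbf C$ in (5) is a smooth function of the subspace in a neighborhood of $\mathcal G_0$. By Lemma 2 and (A.6), $\mathbf C^{\mathrm T}$ has no eigenvalue with real part $p/2-1$, and its invariant subspace for the smaller eigenvalues is $\mathrm{span}(\mathbf K_{\mathrm{CIRE}})$. The spectral projection for a separated group of eigenvalues is locally a smooth function of the matrix, with constant rank. So $\hat{\mathbf P}$ is a Lipschitz function of $\hat{\mathcal G}$ near $\mathcal G_0$, with value $\mathbf P$ at $\mathcal G_0$. Decreasing $c$ if necessary proves the first assertion.

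Now let $k=0$ and fix the distribution (3). With probability tending to one, $\hat{\mathcal G}$ is the eigenspace for the $\ell$ smallest eigenvalues of the quadratic form $\|\hat T_\xi\|^2$. In the population these eigenvalues are separated from the rest. So $\hat{\mathbf P}$ is, with probability tending to one, a fixed smooth function of $\hat T$. Up to a term of norm $O_p(n^{-1})$, $\hat T_\xi-T_\xi$ is the average of

$$\{I(Y_i^*\le y)-\Pr(Y^*\le y)\}\{\psi_\xi(\mathbf X_i^*,\mathbf c)-E\psi_\xi(\mathbf X^*,\mathbf c)\}-T_\xi(y,\mathbf c).$$

These terms are independent and centered, and their $L^2$ norms are uniformly bounded for $\|\xi\|=1$. The delta method and the central limit theorem give the second assertion. $\square$

**Proof of Theorem 4.** Let $\phi_1$ be the univariate standard normal density. The density $f_Y$ of $Y$ does not depend on $\boldsymbol\beta$. The observed predictor is standard normal, and the conditional density of $Y^*$ is

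$$(1-\varepsilon)\phi_1\{y-\sin(\boldsymbol\beta^{\mathrm T}\mathbf x)\}+\varepsilon f_Y(y)\ \ge\ \phi_1(|y|+1).$$

The constant

$$C_2=\int\frac{\sup_{|s|\le1}|\phi_1'(y-s)|^2}{\phi_1(|y|+1)}\,dy$$

is finite. Kullback–Leibler divergence is bounded by $\chi^2$ divergence. By the mean value theorem, the Kullback–Leibler divergence between the $n$-sample distributions for $\boldsymbol\beta$ and $\boldsymbol\beta'$ is therefore at most

$$nC_2(1-\varepsilon)^2E\{(\boldsymbol\beta-\boldsymbol\beta')^{\mathrm T}\mathbf X\}^2=C_2a_n^2\|\boldsymbol\beta-\boldsymbol\beta'\|^2.$$

Choose unit vectors with $\|\boldsymbol\beta-\boldsymbol\beta'\|=\rho=\min\{1,(2C_2)^{-1/2}a_n^{-1}\}$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$.

The angle between the two vectors is at most $\pi/3$, so $\|\boldsymbol\beta\boldsymbol\beta^{\mathrm T}-\boldsymbol\beta'\boldsymbol\beta'^{\mathrm T}\|\ge\sqrt3\,\rho/2$. The events that $\tilde{\mathbf P}$ lies at distance less than $\sqrt3\,\rho/4$ from the first projection and from the second are disjoint. Their probabilities under the respective distributions sum to at most $3/2$. At least one of the two error probabilities is therefore at least $1/4$. $\square$
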